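\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hc}{\mathrm{h.c.}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}
\allowdisplaybreaks

\title{\LARGE\bf Passive Hamiltonians and one local dissipative process:\\ equilibrium or universality}
\author{Claude}
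\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which states of a qubit register can be stabilized, to arbitrary accuracy, when a fixed Markovian reservoir acts on one site and only a static, excitation-conserving Hamiltonian may be designed. Auxiliary sites and couplings between any two sites are allowed. Suppose that the damped site is finite-dimensional, with consecutive excitation numbers and nondegenerate extreme levels, and has a unique steady state. If that state is a Gibbs state of the excitation number, nothing but the corresponding product state can be prepared. In every other case, a state can be prepared if and only if it has the phase symmetry of the reservoir, and every few-body master equation with that symmetry can be simulated with polynomial overhead. The second alternative also holds for one oscillator in a squeezed vacuum, using only Jaynes--Cummings and XXZ couplings.
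\end{abstract}

\section{Introduction}
Reservoir engineering prepares a quantum state as the long-time limit of a master equation
\begin{align}\label{ME}
\frac{d}{dt}\rho=-i[H,\rho]+\cR_*\rho ,
\end{align}
where $H$ is the Hamiltonian and the Lindblad generator $\cR_*$ describes the reservoirs. When both can be designed freely, one obtains every pure Gaussian state~\cite{KY} and universal quantum computation~\cite{VWC}. A collection of independently damped qubits, with unrestricted Hamiltonian couplings, simulates any finite-dimensional master equation~\cite{ZMC}. It is natural to ask how much of this survives when $H$ is \emph{passive}, meaning that it conserves the number of excitations, and a single reservoir acts on a single site.

Ma, Woolley, Petersen and Yamamoto~\cite{MWPY} answered this question for pure states of oscillators with real beam-splitter couplings, and found a narrow family. Yanay and Clerk~\cite{YC} related such steady states to a chiral symmetry. Zippilli and Vitali~\cite{ZV} showed that general passive quadratic Hamiltonians give exactly the pure states whose squeezing parameters all equal that of the reservoir, and they asked about spin systems. For qubits attached to one squeezed cavity, Angeletti, Zippilli and Vitali~\cite{AZV} obtained products of entangled pairs. Other reservoirs have been treated one at a time. Two biased baths yield Bell and W states in~\cite{Kh}, where more general entanglement is left open. One driven two-level system with filter cavities yields nearly maximal two-qubit entanglement~\cite{Gi}.

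In this paper we keep the two restrictions of~\cite{MWPY}, let the network contain qubits, and treat a general class of reservoirs at once. We prove that there are only two obstructions to approximate state preparation: equilibrium and phase symmetry. A reservoir in this class that is out of equilibrium, however slightly, can stabilize every state with its symmetry. It can also run every few-body master equation with that symmetry at polynomial cost. The construction uses auxiliary sites, couplings with no geometric restriction, and widely separated coupling strengths.

The dichotomy resembles the characterization of Gibbs and ground states by complete passivity~\cite{PW,Le}, and the interconversion of nonequilibrium states~\cite{Br}. Those results assume many fresh copies of a state and an agent who applies unitaries to them. Here there is one damped site, nothing depends on time, and the initial state is arbitrary.

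\textit{Notation.} Generators act on observables, and a subscript $*$ denotes the dual action on states. We write $\cH[H]X=i[H,X]$ and $\cD[J]X=J^\dagger XJ-\frac12\{J^\dagger J,X\}$. For a qubit, $\sigma^+=\ket1\bra0$, $\sigma^-=\ket0\bra1$, and
\[
\cT_p=p\,\cD[\sigma^+]+(1-p)\,\cD[\sigma^-],\qquad 0\le p\le1 .
\]
The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$.

\section{Preliminaries}
A \emph{site} $j$ is a Hilbert space with a number operator $n_j$ whose eigenvalues are nonnegative integers. For a qubit, $n_j=\sigma_j^+\sigma_j^-$. Let $n=\sum_jn_j$. An operator $A$ has \emph{charge} $q$ if $[n,A]=qA$. A Hamiltonian is passive if it has charge zero.

A \emph{model} is a Lindblad generator $\cL$ on finitely many finite-dimensional sites, together with an invariant algebra $\cM$ of observables. The algebra consists of all operators that are diagonal in certain designated qubits, called \emph{bits}. There may be no bits. The \emph{size} of a model is the sum of the number of its terms, their norms, and the dimensions of its sites.

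A model $(\cL',\cM')$ with additional sites and $\cM\subset\cM'$ \emph{simulates} $(\cL,\cM)$ with accuracy $\delta$ if there is a unital completely positive map $\Pi:\cM\to\cM'$ such that
\begin{align}\label{sim}
\|e^{t\cL'}X-\Pi e^{t\cL}X\|\le\delta\|X\|,\qquad X\in\cM,\quad \delta\le t\le1/\delta .
\end{align}
We also require that $\Pi X$ and $X$ have the same expectation whenever all the added qubits are in $\ket0$. The map $\Pi$ accounts for a short initial transient. Simulations compose, and their accuracies add. By Duhamel's formula, changing a generator by at most $\delta^2$ in norm costs accuracy $\delta$.

We write $\poly$ for any quantity bounded by a polynomial in $1/\delta$ and the size of the simulated model. Terms of one kind are \emph{obtained from} terms of another kind if they can be replaced by the latter, for every $\delta$, in a simulating model of size $\poly$. This relation can be composed any bounded number of times.

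Our main tool is a quantitative form of adiabatic elimination. The method goes back to~\cite{Ku,Da}; see~\cite{ZMC,Ka} for related bounds.

\begin{lem}\label{elim}
Let $\cA,\cB,\cC$ be Lindblad generators on $\cM'$, let $\cL$ be one on $\cM\subset\cM'$, and put $\cL_\lambda=\lambda^2\cA+\lambda\cB+\cC$. Suppose that linear maps $\Pi,\Phi_1,\Phi_2:\cM\to\cM'$, with $\Pi$ unital and completely positive, satisfy
\begin{align}\label{corr}
\cA\Pi=0,\qquad \cA\Phi_1+\cB\Pi=0,\qquad \cA\Phi_2+\cB\Phi_1+\cC\Pi=\Pi\cL .
\end{align}
Let $\Theta\ge1$ bound the norms of $\cB,\cC,\cL,\Phi_1,\Phi_2$, and suppose that $\|e^{u\cA}X-\Pi X\|\le\Theta\|X\|/u$ for $u>0$ and $X\in\cM$. Then, for $\lambda\ge1$ and $t\ge\lambda^{-3/2}$,
\[
\|e^{t\cL_\lambda}X-\Pi e^{t\cL}X\|\le9\,\Theta^2(1+t)\lambda^{-1/2}\|X\| .
\]
\end{lem}

\begin{proof}
Put $\Phi=\Pi+\lambda^{-1}\Phi_1+\lambda^{-2}\Phi_2$. By~\eqref{corr}, $\|\cL_\lambda\Phi-\Phi\cL\|\le5\Theta^2/\lambda$. Both semigroups are contractive, so Duhamel's formula gives
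\[
\|e^{t\cL_\lambda}\Pi-\Pi e^{t\cL}\|\le(5\Theta^2t+4\Theta)/\lambda .
\]
At $t=\lambda^{-3/2}$, comparison of $e^{t\cL_\lambda}$ with $e^{t\lambda^2\cA}$ gives $\|e^{t\cL_\lambda}(X-\Pi X)\|\le5\Theta\lambda^{-1/2}\|X\|$. By contractivity this bound persists at later times. Adding the two estimates proves the claim.
\end{proof}

\begin{rmk}\label{use}
Let $P$ be the time average of $e^{u\cA}$, so that $\cA$ is invertible on $\ker P$. We always take $\Pi=P|_{\cM}$. Except in Lemma~\ref{med}, this is the inclusion map. If $P\cB\Pi=0$, then~\eqref{corr} is solved by
\begin{align}\label{eff}
\Phi_1=-\cA^{-1}\cB\Pi,\qquad \Pi\cL=P(\cB\Phi_1+\cC\Pi),\qquad \Phi_2=-\cA^{-1}(1-P)(\cB\Phi_1+\cC\Pi),
\end{align}
provided that the middle equation defines a Lindblad generator on $\cM$. An integer $\lambda\le\poly$ then gives~\eqref{sim}, as long as $\cA^{-1}$ is bounded by $\poly$ on the operators in~\eqref{eff}. Two cases in which this holds will recur.
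\begin{itemize}
\item[(a)] $\|e^{u\cA}-P\|\le\poly\cdot e^{-u/\poly}$. In finite dimensions a unique steady state attracts all states~\cite{SW}. Hence (a) holds if $\cA$ acts independently on $\poly$ many systems from a fixed finite list, each with a unique steady state. In that case $P$ takes the expectation in the product of these states.
\item[(b)] $e^{u\cA}$ has period $2\pi$. Then $\cA^{-1}=\frac1{2\pi}\int_0^{2\pi}u\,e^{u\cA}du$ on $\ker P$.
\end{itemize}
We call the case $\cB=0$ \emph{averaging}. Terms that do not act on the eliminated degrees of freedom are always placed in $\cC$, and they pass to $\cL$ unchanged.
\end{rmk}

\section{Constraints}
A \emph{network} consists of a damped site $0$, a register of $N$ target qubits, and finitely many finite-dimensional auxiliary sites. It evolves by~\eqref{ME} under two constraints.
\begin{enumerate}
\item $H$ is time independent and is a sum of passive terms, each acting on at most two sites.
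\item The reservoir generator $\cR$ is given and acts only on site $0$.
\end{enumerate}
Among the qubits, the first constraint allows exactly the XXZ Hamiltonians with complex hopping,
\begin{align}\label{xxz}
\sum_j\omega_jn_j+\sum_{i<j}\big(g_{ij}\sigma_i^+\sigma_j^-+\bar g_{ij}\sigma_i^-\sigma_j^++u_{ij}n_in_j\big),\qquad \omega_j,u_{ij}\in\mathbb R .
\end{align}
We consider reservoirs of two types.
\begin{itemize}
\item[(F)] Site $0$ has a finite-dimensional Hilbert space $\mathfrak h_0$. The spectrum of $n_0$ is $\{0,1,\dots,m\}$ with $m\ge1$, and the eigenvalues $0$ and $m$ are simple. $\cR$ is any Lindblad generator on this site with a unique steady state $\tau$. It may include a Hamiltonian part.
\item[(O)] Site $0$ is an oscillator, $n_0=a^\dagger a$, and $\cR=\cD[\cosh(\alpha)\,a+\sinh(\alpha)\,a^\dagger]$ with $\alpha>0$.
\end{itemize}
The site in (F) may be a spin, a truncated oscillator, or any finite group of these. Type (O) is the squeezed reservoir of~\cite{MWPY,YC,ZV,AZV}.

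A reservoir of type (F) is \emph{in equilibrium} if $\tau$ is one of the states
\[
\gamma_p\propto p^{\,n_0}(1-p)^{m-n_0},\qquad 0\le p\le1 .
\]
These are the Gibbs states of $n_0$ at all positive and negative temperatures, together with their limits. All other reservoirs of type (F), and all reservoirs of type (O), are called \emph{active}.

Write $\cR=\sum_q\cR_q$, where $\cR_q$ raises the charge of an operator by $q$. Let $k\ge0$ be the greatest common divisor of the integers $q$ with $\cR_q\ne0$. Thus $k=0$ for a phase-insensitive reservoir, and $k=2$ for type (O). An operator is \emph{symmetric} if it is a sum of operators with charges in $k\mathbb Z$. Equivalently, it is invariant under every phase rotation $e^{i\theta n}$ that leaves $\cR$ invariant.

Let $\rho_{\rm tg}(t)$ be the reduced state of the target qubits. We say that $\rho$ \emph{can be generated} if, for every $\epsilon>0$, some network satisfies
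\[
\limsup_{t\to\infty}\|\rho_{\rm tg}(t)-\rho\|_1\le\epsilon
\]
for every initial state of the whole network.

\section{Characterization}
Our first result identifies the states that can be generated.

\begin{thm}\label{states}
Let the reservoir be of type (F) or (O).
\begin{itemize}
\item If it is in equilibrium, with $\tau=\gamma_p$, then no $N$-qubit state other than $\big((1-p)\ket0\bra0+p\ket1\bra1\big)^{\otimes N}$ can be generated.
\item If it is active, then an $N$-qubit state, pure or mixed, can be generated if and only if it is symmetric.
\end{itemize}
\end{thm}

The sufficiency part follows from a statement about dynamics. Call a generator $\cL=\sum_{j=1}^r(\cH[H_j]+\cD[J_j])$ on $N$ qubits \emph{$\ell$-admissible} if
\begin{itemize}
\item each $H_j$ and each $J_j$ has norm at most one and acts on at most $\ell$ qubits;
\item each $H_j$ is symmetric;
\item the charges occurring in any one $J_j$ differ by elements of $k\mathbb Z$.
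\end{itemize}

\begin{thm}\label{dyn}
Fix $\ell$ and an active reservoir of type (F) or (O). For every $\ell$-admissible $\cL$, every $T\ge1$ and every $\epsilon\in(0,1)$, there are a network and a number $\Gamma>0$ with the following properties.
\begin{itemize}
\item[(i)] For every initial state and every $t_0\ge0$, there is a state $\rho'$ of the target such that
\[
\|\rho_{\rm tg}(t_0+\Gamma t)-e^{t\cL_*}\rho'\|_1\le\epsilon,\qquad \epsilon\le t\le T .
\]
For type (O) we assume here that initially $\langle n_0^2\rangle\le e^{t_0}$. If $t_0=0$ and the auxiliary qubits start in $\ket0$, then $\rho'=\rho_{\rm tg}(0)$.
\item[(ii)] For type (F), the auxiliary sites are qubits and one interface site $\mathbb C^D\otimes\mathfrak h_0^{\otimes3}$. For type (O), they are all qubits, and $H$ consists of~\eqref{xxz} and Jaynes--Cummings terms $g_ja^\dagger\sigma_j^-+\hc$
\item[(iii)] The number of qubits, the coupling constants, $D$ and $\Gamma$ are bounded by a polynomial in $N$, $r$, $T$ and $1/\epsilon$. The polynomial depends only on $\ell$ and the reservoir.
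\end{itemize}
\end{thm}

Both theorems are proved in the Appendix.

\begin{rmk}
The symmetry does not limit computational power. Encode a logical qubit in the states $\ket{01}$ and $\ket{10}$ of a pair. An operator on $\ell$ logical qubits then becomes an operator of charge zero on $2\ell$ qubits. So each active reservoir can run any few-body master equation on encoded qubits with polynomial overhead. This includes the dissipative quantum computer of~\cite{VWC}.
\end{rmk}

\begin{rmk}
The difficulty is that the known simulation methods need many independent reservoirs that reset qubits to pure states, and we have one arbitrary reservoir. The proof builds the former from the latter. We first split the reservoir into a few independent parts with different speeds. The fastest part supplies dephasing. With its help, a slower part supplies baths at two different temperatures, and a classical machine driven by these baths supplies pure loss and pure gain. The slowest part serves as a phase reference.
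\end{rmk}

\begin{rmk}
The theorems concern approximate preparation of the target marginal. They do not assert that the whole network has a pure or unique steady state. The polynomial in Theorem~\ref{dyn} has a large degree, which we have not tried to reduce.
\end{rmk}

\section{Examples}
\begin{exam}
For the squeezed oscillator, $k=2$. For any $\alpha>0$, the states that can be generated are exactly those commuting with the parity $(-1)^n$. They include all Dicke states and, for even $N$, the GHZ state $(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$. In contrast with~\cite{MWPY,ZV,AZV}, the set of attainable states does not depend on the amount of squeezing.
\end{exam}

\begin{exam}
Let the same squeezed vacuum act directly on a qubit, so that $\cR=\cD[\cosh(\alpha)\sigma^-+\sinh(\alpha)\sigma^+]$. Again $k=2$. However, $\tau$ is diagonal, and every diagonal qubit state is some $\gamma_p$. This reservoir is therefore in equilibrium and cannot generate any correlated state. Phase sensitivity alone is not enough.
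\end{exam}

\begin{exam}
For a driven, decaying qubit, $\cR=\cD[\sigma^-]+\cH[g(\sigma^++\sigma^-)]$ with $g\ne0$. The steady state is not diagonal, and $k=1$. Every state of any number of qubits can be generated.
\end{exam}

\begin{exam}
Let site $0$ consist of two qubits, damped by $\cT_p$ and $\cT_{p'}$ with $p\ne p'$. This is a two-bath thermal machine described by a local master equation. It is active with $k=0$, so it generates exactly the states commuting with $n$. For even $N$ these include $(\ket{0^{N/2}1^{N/2}}+\ket{1^{N/2}0^{N/2}})/\sqrt2$, a GHZ state up to local flips. In our approximate setting this answers, for even $N$, the question about GHZ states raised in~\cite{Kh}.
\end{exam}

\section{Conclusion}
For reservoirs of types (F) and (O), we have characterized what static passive two-site couplings can achieve. An equilibrium reservoir can give only its own product state. An active one gives every symmetric state to arbitrary accuracy, and every admissible dynamics with polynomial overhead. It remains open whether nearest-neighbour couplings suffice, and how small the overhead can be made.

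\section{Appendix}
We first prove six lemmas on obtaining one kind of term from another. \emph{Couplings} means passive Hamiltonian terms on at most two sites, and \emph{dephasing} means terms $\cD[n_j]$ on qubits. Dissipative terms may carry any nonnegative rates.

\begin{lem}\label{deph}
Dephasing is obtained from couplings and new bits that flip independently. The up and down rates of the bits may be any given numbers in a fixed compact subset of $(0,\infty)$, multiplied by a common adjustable factor.
\end{lem}

\begin{proof}
For each qubit $j$ to be dephased, take a bit $j'$ with rates $u_j^\pm$ and stationary occupation $\pi_j$. Let $\cA$ generate the flips, and let $\cB=\sum_j\cB_j$ with $\cB_j=g_j\cH[(n_{j'}-\pi_j)n_j]$. Remark~\ref{use}(a) applies. We have $P\cB\Pi=0$ and $\Phi_1=\sum_j\cB_j/(u_j^++u_j^-)$. By independence,
\[
P\cB\Phi_1=\sum_j\frac{2g_j^2\pi_j(1-\pi_j)}{u_j^++u_j^-}\,\cD[n_j].\qedhere
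\]
\end{proof}

\begin{lem}\label{exch}
Consider a set of bits and a polynomial $E$ of degree at most two in their occupations, with integer coefficients bounded by $\poly$. Let each operator $Y_e$ have one of the following forms:
\begin{itemize}
\item $\sigma_b^+\sigma_{b'}^-$, with at most one such operator for each pair of bits;
\item $\sigma_b^+A_b$, with at most one for each bit, where $A_b$ is a sum of single-site operators of charge $-1$ on sites other than the bits.
\end{itemize}
Let $Y_e^0$ be the part of $Y_e$ that conserves $E$. Then the \emph{exchange terms} $\cD[Y_e^0]+\cD[Y_e^{0\dagger}]$ are obtained from couplings and dephasing.
\end{lem}

\begin{proof}
Take $\cA=2\sum_b\cD[n_b]+\Lambda\cH[E]$ and $\cB=\cH[V]$, with $V=\sum_eg_e(Y_e+Y_e^\dagger)$. Write operators in blocks indexed by bit configurations $x,y$. Then $\cA$ multiplies the block $(x,y)$ by $-z_{xy}$, where
\[
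z_{xy}=|x-y|-i\Lambda\big(E(x)-E(y)\big)
\]
and $|x-y|$ is the Hamming distance. So $P$ keeps the diagonal blocks, $P\cB\Pi=0$, and Remark~\ref{use}(a) holds uniformly in $\Lambda$. For block-diagonal $X$,
\[
(P\cB\Phi_1X)_x=\sum_{y\ne x}\Big(2\re(z_{xy}^{-1})V_{xy}X_yV_{yx}-\bar z_{xy}^{-1}V_{xy}V_{yx}X_x-z_{xy}^{-1}X_xV_{xy}V_{yx}\Big).
\]
This is a Lindblad generator, and each nonzero $V_{xy}$ comes from a single $e$. The terms with $E(x)=E(y)$ give the exchange terms, at rates $2g_e^2/|x-y|$. The other terms have total norm at most $\poly/\Lambda$.
\end{proof}

The next lemma is the effective-operator formula of Reiter and S{\o}rensen~\cite{RS}. Its case (a) is the mechanism used in~\cite{ZMC}.

\begin{lem}\label{med}
Let $B_e$ and $\Delta_e=\Delta_e^\dagger$ be operators on the given sites. From new qubits $e$ carrying the terms $\cD[\sigma_e^-]$, $\cH[n_e\Delta_e]$ and $\cH[\sigma_e^+B_e+\hc]$, one obtains
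\begin{itemize}
\item[(a)] the terms $\cD[B_e]$, if all $\Delta_e=0$;
\item[(b)] the terms $\cH[-B_e^\dagger\Delta_e^{-1}B_e]$, if all $\|\Delta_e^{-1}\|\le2$.
\end{itemize}
\end{lem}

\begin{proof}
Take $\cA=\sum_e(\eta\cD[\sigma_e^-]+\cH[n_e\Delta_e])$ and $\cB=\sum_e\cH[\sigma_e^+B_e+\hc]$. Let $\ket0$ be the vacuum of the new qubits and $\ket e=\sigma_e^+\ket0$. Under $\cA$, all states $\rho\otimes\ket0\bra0$ are stationary, and each $\langle n_e\rangle$ decays as $e^{-\eta u}$. Hence $\|e^{u\cA}-P\|\le\poly\cdot e^{-\eta u/2}$, $PY=\Pi(\bra0Y\ket0)$, and $\bra0\Pi X\ket0=X$. Since $\cA$ commutes with each $\cH[n_e]$, the operator $\Pi X$ is diagonal in the new qubits. In particular $P\cB\Pi=0$.

We evaluate~\eqref{eff} on states. First,
\[
\cB_*(\rho\otimes\ket0\bra0)=-i\sum_eB_e\rho\otimes\ket e\bra0+\hc
\]
The map $-\cA_*^{-1}$ multiplies the $e$th displayed term on the left by $G_e=(\eta/2+i\Delta_e)^{-1}$. Applying $\cB_*$ again and keeping the diagonal part gives
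\[
\sum_e\Big(-B_e^\dagger G_eB_e\rho\otimes\ket0\bra0+G_eB_e\rho B_e^\dagger\otimes\ket e\bra e\Big)+\hc
\]
Now $\Pi_*(Y\otimes\ket e\bra e)=\eta(\eta+i[\Delta_e,\cdot\,])^{-1}Y$, and $G_eY+YG_e^\dagger=(\eta+i[\Delta_e,\cdot\,])(G_eYG_e^\dagger)$. Therefore
\[
\cL=\cC+\sum_e\Big(\eta\,\cD[G_eB_e]-\cH\big[B_e^\dagger\Delta_e(\eta^2/4+\Delta_e^2)^{-1}B_e\big]\Big).
\]
Take $\eta=4$ for (a), and a small $\eta\ge1/\poly$ for (b).
\end{proof}

\begin{lem}\label{cool}
Fix $0<p<p'<1$. The gain and loss terms $\cD[\sigma_j^\pm]$ on qubits are obtained from couplings, dephasing, and terms $\cT_p$, $\cT_{p'}$ on qubits.
\end{lem}

\begin{proof}
For each required term $\kappa\cD[\sigma_j^+]$, add bits $x$, $b$ and $y_i,h_i,c_i$ for $1\le i\le\mu$. We use the same letters for their occupations. Put $\cT_{p'}$ on each $h_i$, and $\cT_p$ on $b$ and each $c_i$. Apply Lemma~\ref{exch}, letting these bits contribute
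\[
(1-x)\sum_ih_i+x\sum_ic_i+(\mu+1)\,b\sum_iy_i
\]
to $E$. We use four kinds of exchange. Each conserves $E$ exactly under the condition shown:
\begin{align*}
y_i\leftrightarrow h_i&:\quad x=1,\ b=0; & x\leftrightarrow b&:\quad y=0,\ \textstyle\sum_ih_i=\sum_ic_i;\\
y_i\leftrightarrow c_i&:\quad x=0,\ b=0; & x\leftrightarrow j&:\quad \textstyle\sum_ih_i=\sum_ic_i .
\end{align*}

Make the baths fast and average over $b,h_i,c_i$. The condition $b=0$ becomes a factor $1-p$. The condition $\sum_ih_i=\sum_ic_i$ becomes a factor of at least $[(1-p)(1-p')]^\mu$. We cancel these factors by the choice of the exchange rates. What remains is the exchange $x\leftrightarrow j$ at rate $\kappa$, and the following Markov chain, at any speed we choose:
\begin{itemize}
\item each $y_i$ is resampled at unit rate, with mean $p'$ if $x=1$ and mean $p$ if $x=0$;
\item $x$ is resampled at unit rate, with mean $p$, provided that $y=0$.
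\end{itemize}
Put $z_0=p/(1-p)$ and $z_1=p'/(1-p')$. The chain is reversible with respect to $\pi(x,y)\propto z_0^{\,x}\prod_iz_x^{\,y_i}$. Thus
\[
\frac{\pi(x=1)}{\pi(x=0)}=z_0\Big(\frac{1-p}{1-p'}\Big)^{\mu}.
\]

From any state, the chain is at the all-zero state at time one with probability at least $e^{-O(\mu)}$. Indeed, it suffices that each $y_i$ is resampled to zero in the first half of the interval, that $x$ is resampled to zero in the second half, and that nothing else happens. For $\mu=O(\log\poly)$, all the rates above are therefore bounded by $\poly$, and Doeblin's argument gives Remark~\ref{use}(a).

Averaging over $(x,y)$ leaves $\kappa\,\cT_{\pi(x=1)}$ on qubit $j$. This differs from $\kappa\cD[\sigma_j^+]$ by an amount exponentially small in $\mu$, so $\mu=O(\log\poly)$ suffices. Interchanging the baths of $h_i$ and $c_i$ gives loss.
\end{proof}

In the next two lemmas all sites are qubits, except possibly one \emph{marked site}. It has a fixed finite dimension, and its number operator has consecutive eigenvalues starting at zero. The first lemma is a passive version of a perturbative gadget~\cite{KKR}.

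\begin{lem}\label{cov}
Fix $\ell$. All terms $\cH[H]$ with $H$ passive, and $\cD[J]$ with $J$ of definite charge, acting on at most $\ell$ sites, are obtained from couplings and from loss and gain on qubits.
\end{lem}

\begin{proof}
Call a Hermitian operator $K$ \emph{elementary} if it is passive and acts on one site, or if $K=A^\dagger\sigma_j^-+\hc$ with $A$ of charge $-1$ on one site other than $j$.

We first obtain the Hamiltonian $n_cK$, where $c$ is a qubit outside the support of $K$. For $K$ of the first kind this is a coupling. For the second kind, use Lemma~\ref{med}(b) with $\Delta=1+n_c$ and $B=2A+\sigma_j^-$. Then
\[
-B^\dagger\Delta^{-1}B=n_cK+\tfrac12n_c(4A^\dagger A+n_j)-B^\dagger B ,
\]
and the last two terms can be cancelled by couplings.

Next let $K_1,\dots,K_v$ be elementary, of norm at most one, with $v$ bounded. For $s\in\{\pm1\}^v$ and small $\varepsilon$, put $\Delta_s=1+\varepsilon\sum_is_iK_i$. By the first step, $n_e\Delta_s$ is available. Use Lemma~\ref{med}(b) with $\Delta=\pm\Delta_s$ and $B=g\sigma_f^-$, where $f$ is a new qubit. Then average over $f$ under fast gain. This gives any real multiple of $\Delta_s^{-1}$. The Neumann series shows that
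\[
(-2\varepsilon)^{-v}\sum_ss_1\cdots s_v\,\Delta_s^{-1}=\sum_{\varpi}K_{\varpi(1)}\cdots K_{\varpi(v)}+O(\varepsilon),
\]
where $\varpi$ runs over all permutations. So we obtain all symmetrized products of elementary operators.

These products span the passive Hamiltonians. To see this, consider a matrix unit of charge zero. It is $\ket x\bra y$ on the marked site, with $x,y$ taken from a number eigenbasis, times factors $\sigma_j^\pm$, $n_j$ or $1-n_j$ on qubits. Pair the raising and lowering factors as far as possible. If none remains, $\ket x\bra y$ has charge zero. Otherwise, after taking an adjoint if necessary, $w\ge1$ raising factors remain, and $y$ lies $w$ levels above $x$. Choose basis vectors $x=x_0,x_1,\dots,x_w=y$ in consecutive levels, and attach $\ket{x_{i-1}}\bra{x_i}$ to the $i$th remaining factor.

In both cases the matrix unit is now a product of complex linear combinations of elementary operators. Every reordering of the product equals either the same matrix unit or zero. The matrix unit is therefore a multiple of the symmetrized product. Taking Hermitian parts proves the spanning claim.

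Finally, let $J$ have charge $q$. Choose a product $R$ of raising or lowering operators on new qubits, with total charge $-q-1$. Then $\sigma_e^+JR+\hc$ is passive, and Lemma~\ref{med}(a) gives $\cD[JR]$. Put fast loss on the qubits that $R$ raises, and fast gain on those that it lowers. Averaging replaces $R^\dagger R$ by one and leaves $\cD[J]$.
\end{proof}

\begin{lem}\label{phase}
Let $\cZ$ be a fixed generator on the marked site, with the same value of $k$ as $\cR$. Every $\ell$-admissible generator is obtained from an integer multiple of $\cZ$ and the terms provided by Lemma~\ref{cov}, with a larger fixed value of $\ell$.
\end{lem}

\begin{proof}
For $k=0$ there is nothing to prove. Otherwise let $Q=\{q\ne0:\cZ_q\ne0\}$. Then $Q=-Q$, because $\cZ$ preserves adjoints, and $Q$ generates $k\mathbb Z$.

Let $\{\ket x\}$ be a number eigenbasis of the marked site. In a sufficiently large fixed register of qubits, choose orthonormal vectors $\ket{\bar x}$ such that all the vectors $\ket x\ket{\bar x}$ have the same excitation number. Let $\ket\Omega$ be their normalized sum and $\Omega=\ket\Omega\bra\Omega$. As $v$ runs over a number eigenbasis of the marked site and the register, the jump operators $\ket\Omega\bra v$ have definite charges. Together they generate the reset $\dot\rho=\Omega-\rho$.

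Run this reset at rate $L$ together with $\cZ$. The unique steady state is
\[
(1-\cZ_*/L)^{-1}\Omega=\Omega+L^{-1}\cZ_*\Omega+O(L^{-2}).
\]
The charge components of $\cZ_*\Omega$ are the Choi matrices of the maps $(\cZ_q)_*$. So, for a large fixed $L$ and each $q\in Q$, some operator $C_q$ of charge $q$ has steady-state expectation one. If $Y$ has charge $q$ and acts on other qubits, then $C_{-q}Y+\hc$ is passive. Averaging turns it into $Y+Y^\dagger$.

In particular, for each positive $q\in Q$ we can run any number of independent $q$-qubit registers, each with a fast reset to the vacuum and the Hamiltonian $\ket{1\cdots1}\bra{0\cdots0}+\hc$ By the same expansion, their steady states have nonzero components of charges $\pm q$. Taking products over boundedly many registers, we get an operator $C_q$ of charge $q$ and expectation one for each bounded $q\in k\mathbb Z$. A second averaging gives all symmetric Hamiltonians on boundedly many qubits.

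If the charges of $J$ lie in $q+k\mathbb Z$, the Hamiltonian $\sigma_e^+JR+\hc$ from the end of the previous proof is symmetric. That argument therefore gives $\cD[J]$.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{dyn}}}
\begin{proof}
By Lemmas~\ref{cool}--\ref{phase}, it suffices to simulate models made of
\begin{align}\label{list}
\text{couplings},\qquad\text{dephasing},\qquad\cT_p\text{ and }\cT_{p'}\text{ on qubits},\qquad\text{an integer multiple of }\cZ ,
\end{align}
for some fixed $0<p<p'<1$ and some $\cZ$ as in Lemma~\ref{phase}. The total number of reductions will be bounded, which gives (iii). Taking $\delta\le\min(\epsilon,1/T)$ in~\eqref{sim} gives (i), where $\rho'$ is the image under $\Pi_*$ of the state at time $t_0$.

\emph{Two temperatures.} Call a fixed finite system with generator $\cW$ and a unique steady state a \emph{source} if it has two operators, each a sum of single-site operators of charge $-1$, for which the steady-state ratio
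\[
p(A)=\frac{\langle A^\dagger A\rangle}{\langle A^\dagger A+AA^\dagger\rangle}
\]
is defined and takes different values. These operators play the role of the virtual qubits of~\cite{BLPS}. We claim that the thermal terms in~\eqref{list} are obtained from one fast source, couplings and dephasing.

For each required term on a qubit $j$, add two bits $b,b'$. Apply Lemma~\ref{exch} with $E=0$ to the operators $\sigma_b^+A$, $\sigma_b^+\sigma_{b'}^-$ and $\sigma_{b'}^+\sigma_j^-$. Averaging over the source turns the first exchange into a multiple of $\cT_{p(A)}$ on $b$. Under this term and the second exchange, the two bits have a unique steady state, in which each has mean $p(A)$. Averaging over them turns the third exchange into $\cT_{p(A)}$ on $j$. Convex combinations of the two values of $p(A)$ give $0<p<p'<1$, which proves the claim.

\medskip
\emph{Type (F).} Suppose first that we have four independent copies of the reservoir, with generators $\cR^{(0)},\dots,\cR^{(3)}$ and adjustable integer rates. Copy $3$ is the marked site, with $\cZ=\cR$.

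\emph{Step F1: copies $1$ and $2$, regarded as one site, form a source.} Let $\bar\tau$ be the charge-zero part of $\tau\otimes\tau$. Choose a common eigenbasis $\{\ket x\}$ of $\bar\tau$ and $n_1+n_2$, and let $\pi_x$ be the eigenvalues of $\bar\tau$. If $y$ lies one level above $x$, then $A=\ket x\bra y$ has charge $-1$, with $\langle A^\dagger A\rangle=\pi_y$ and $\langle AA^\dagger\rangle=\pi_x$.

Suppose the two copies do not form a source. Then some $p\in[0,1]$ satisfies $(1-p)\pi_y=p\,\pi_x$ for all such pairs. The levels are consecutive and the extreme ones are simple, so $\bar\tau=\gamma_p\otimes\gamma_p$. On the other hand, $\bar\tau=\sum_q\tau_q\otimes\tau_q^\dagger$, where $\tau_q$ is the part of $\tau$ with charge $q$. The summands have different charges on the first factor. Hence $\tau_q=0$ for $q\ne0$, and $\tau=\gamma_p$. This contradicts the assumption that the reservoir is active.

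\emph{Step F2: copy $0$ supplies the bits of Lemma~\ref{deph}.} Since $\tau\ne\gamma_0,\gamma_1$, each of the equations $A\tau=0$ and $A^\dagger\tau=0$ defines a proper subspace of the operators of charge $-1$. Fix an $A$ outside both, and put $\tilde A=A-\tr(\tau A)$. Because $A$ is nilpotent, we also have $\tilde A\tau\ne0$ and $\tilde A^\dagger\tau\ne0$.

For real $\omega\ne0$, let $Y=(\cR+i\omega)^{-1}A$ and
\[
u^+(\omega)=-2\re\tr(\tau A^\dagger Y),\qquad u^-(\omega)=-2\re\tr(\tau YA^\dagger).
\]
These are rational functions of $\omega$. The first equals $\tr\tau\big(\cR(Y^\dagger Y)-\cR(Y^\dagger)Y-Y^\dagger\cR(Y)\big)$, so it is nonnegative. It also equals $2\re\int_0^\infty e^{i\omega u}\tr(\tau\tilde A^\dagger e^{u\cR}\tilde A)\,du$, so its integral over $\omega$ is $2\pi\tr(\tau\tilde A^\dagger\tilde A)>0$. The same reasoning applies to $u^-$. Thus both functions are positive on some compact interval $I\subset(0,\infty)$ of positive length.

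Give the new qubits equally spaced frequencies $\omega_j\in I$, and take
\[
\cA=\cR^{(0)}+\cH\Big[\sum_j\omega_jn_j\Big],\qquad\cB=g\,\cH\Big[\sum_j\sigma_j^+A+\hc\Big].
\]
Let $X$ be diagonal in the new qubits and act trivially on copy $0$. Under the second summand of $\cA$, the terms of $\cB X$ have frequencies $\pm\omega_j$, so $P\cB\Pi=0$. The terms of $\cB\Phi_1X$ have frequencies $\pm\omega_i\pm\omega_j$. Such a frequency vanishes only if $i=j$ and the signs are opposite, and otherwise its modulus is at least $1/\poly$. Since $\|(\cR+i\omega)^{-1}\|=O(1+1/|\omega|)$, the maps $\Phi_1,\Phi_2$ are bounded by $\poly$. For a single qubit, with $Y$ evaluated at $\omega_j$,
\[
\Phi_1n_j=ig(Y\sigma_j^+-Y^\dagger\sigma_j^-),\qquad P\cB\Phi_1n_j=g^2\big(u^+(\omega_j)(1-n_j)-u^-(\omega_j)n_j\big).
\]
As $P$ removes all the terms with $i\ne j$, the new bits flip independently at the rates $g^2u^\pm(\omega_j)$.

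\emph{Step F3: one reservoir supplies the four copies.} So far we have simulated~\eqref{list} by a generator
\begin{align}\label{four}
\sum_{c=0}^3d_c\cR^{(c)}+\cH[H'],
\end{align}
with integers $d_c\ge0$. Here $d_0=\lambda^2$, where $\lambda$ is the parameter of Step F2, which we are free to increase. The numbers $d_1,d_2,d_3$ do not depend on $\lambda$. The terms of $H'$ that touch the copies have total norm at most $\poly\cdot\lambda$, with $\poly$ independent of $\lambda$.

Let $D=\sum_cd_c$. Identify copy $0$ with site $0$. The interface consists of the other three copies, now undamped, and a factor $\mathbb C^D$ that carries no excitations. Assign a label $c(w)$ to each basis vector $\ket w$ of $\mathbb C^D$, using the label $c$ exactly $d_c$ times. Let $\Sigma_c$ swap copies $0$ and $c$, with $\Sigma_0=1$, and put
\[
U=\sum_w\ket w\bra w\otimes\Sigma_{c(w)}=U^\dagger=U^{-1}.
\]
Let $h$ act on $\mathbb C^D$, with eigenvalues $0,\dots,D-1$ in the Fourier basis. Consider the network with
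\[
H=(\nu^2\,UhU+H')/D,\qquad\Gamma=D .
\]
It satisfies both constraints, because $UhU$ is passive and acts only on site $0$ and the interface.

Rescale time by $\Gamma$ and conjugate by $U$, as one does for clock Hamiltonians~\cite{KKR}. The conjugation changes no qubit observable. The generator becomes $\nu^2\cH[h]+\cC$, where, for $X$ acting trivially on $\mathbb C^D$,
\[
\cC X=\sum_w\ket w\bra w\otimes\big(D\,\cR^{(c(w))}+\cH[\Sigma_{c(w)}H'\Sigma_{c(w)}]\big)X .
\]
For large $\nu$, averaging by Remark~\ref{use}(b) replaces each $\ket w\bra w$ by $1/D$. The result is~\eqref{four} with $H'$ replaced by $\sum_c(d_c/D)\Sigma_cH'\Sigma_c$. The difference between these two Hamiltonians has norm at most
\[
\frac{d_1+d_2+d_3}{\lambda^2}\cdot\poly\cdot\lambda\le\frac{\poly}{\lambda}.
\]
Choosing first $\lambda$ and then $\nu$ large, but bounded by $\poly$, completes the proof for type (F).

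\medskip
\emph{Type (O).} Put $\zeta=\tanh\alpha\in(0,1)$. For $S=\sum_jg_j\sigma_j^-$ with real $g_j$, write $J_S=S+\zeta S^\dagger$. We first obtain~\eqref{list} from couplings and one term $\cD[J_S]$.

\emph{Step O1: a three-qubit source.} Let $S_0=\sigma_1^-+2\sigma_2^--3\sigma_3^-$ and $J=J_{S_0}$. In this step and the next, $n=n_1+n_2+n_3$. Put
\[
H_0=n(n-2),\qquad\cW=\cD[J]+\cH[H_0],\qquad G=-iH_0-\tfrac12J^\dagger J .
\]
The Hamiltonian $H_0$ is of the form~\eqref{xxz}. With $\sigma^x=\sigma^++\sigma^-$, we have
\[
\zeta^{-n/2}J\zeta^{n/2}=\sqrt\zeta\,(\sigma_1^x+2\sigma_2^x-3\sigma_3^x).
\]
So $J$ has the eigenvectors $\zeta^{n/2}\ket s$, where $s\in\{\pm1\}^3$ labels the eigenbasis of the $\sigma_j^x$. The six nonconstant $s$ give distinct nonzero eigenvalues. The kernel of $J$ is spanned by
\[
\Psi=\ket{000}+\zeta\big(\ket{110}+\ket{101}+\ket{011}\big),\qquad\Psi'=\ket{100}+\ket{010}+\ket{001}+\zeta\ket{111}.
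\]

Since $J\Psi=H_0\Psi=0$, the vector $\Psi$ defines a steady state. It is the unique one unless some nonzero subspace of $\Psi^\perp$ is invariant under both $J$ and $G$~\cite{TV}. Such a subspace would be spanned by eigenvectors of $J$. For nonconstant $s$,
\[
\bra\Psi\zeta^{n/2}\ket s\propto1+\zeta^2(s_1s_2+s_1s_3+s_2s_3)=1-\zeta^2\ne0 ,
\]
so the subspace could only be $\mathbb C\Psi'$. But $G\Psi'=-iH_0\Psi'$ is not a multiple of $\Psi'$. This proves uniqueness.

Let $A=\sigma_1^--\sigma_2^-$ and $\chi=\ket{100}-\ket{010}$. Then $A^\dagger\Psi=\chi$ and $A\Psi=-\zeta\chi$. Hence
\[
p(A)=\frac{\zeta^2}{1+\zeta^2}\ne\frac{2\zeta^2}{1+3\zeta^2}=p(\sigma_1^-),
\]
and the three qubits form a source.

\emph{Step O2: the marked site.} Take a further qubit $z$ and let $K=\sigma_z^--\zeta\sigma_z^+$. The generator $\cZ=\cD[K]$ has $k=2$. At the stage where the source is eliminated, with $\cA=\cW$, include $\cB=g\cH[V]$ with $V=\sigma_z^+A+\hc$ By parity, $P\cB\Pi=0$. The term $P\cC\Pi$ in~\eqref{eff} is unaffected.

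We have $V(\Psi\otimes\phi)=\chi\otimes K\phi$ for every vector $\phi$ of the qubit $z$. Also $\cW_*(\ket\xi\bra\Psi)=G\ket\xi\bra\Psi$ for every $\xi$. The operator $G$ preserves parity. It is invertible on the odd subspace, because $G\xi=0$ forces $J\xi=0$, and $G\Psi'\ne0$. Put $\xi=-G^{-1}\chi$ and $c=\langle\chi|\xi\rangle/\|\Psi\|^2$. Evaluating~\eqref{eff} on a state $\rho$ gives the extra term $g^2c\,(K\rho K^\dagger-K^\dagger K\rho)+\hc$ That is,
\[
P\cB\Phi_1=g^2\big(2\re(c)\,\cD[K]+\im(c)\,\cH[K^\dagger K]\big).
\]

The operator $K^\dagger K$ is diagonal, so a coupling cancels the second term. Moreover $2\re\langle\chi|\xi\rangle=\|J\xi\|^2$. If this vanished, then $\xi$ would lie in the span of $\Psi$ and $\Psi'$, and $\chi=iH_0\xi$ would be invariant under permutations of the three qubits. It is not. So $\re c>0$, and every nonnegative multiple of $\cZ$ is obtained.

\emph{Step O3: the bits of Lemma~\ref{deph}.} Take $S=g_0S_0+g\sum_j\sigma_j^-$, where the sum runs over new qubits. Average with $\cA=\cH[\sum_j\omega_jn_j]$, where the $\omega_j$ are distinct positive integers. The parts of $J_S$ have the distinct frequencies $0$ and $\pm\omega_j$. On observables diagonal in the new qubits, $\cD[J_S]$ therefore becomes
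\[
g_0^2\,\cD[J]+g^2\sum_j\big(\cD[\sigma_j^-]+\zeta^2\cD[\sigma_j^+]\big).
\]
The first term drives the source, and the others flip the bits. Thus~\eqref{list} is simulated by a generator $\cL'=\cD[J_S]+\cH[H']$ on $M\le\poly$ qubits, with $H'$ of the form~\eqref{xxz}.

\emph{Step O4: the oscillator.} Let $\beta=\cosh(\alpha)a+\sinh(\alpha)a^\dagger$, so that $\cR=\cD[\beta]$, and let
\[
V=\frac{i}{2\cosh\alpha}(a^\dagger S-aS^\dagger)=\frac i2(\beta^\dagger J_S-\beta J_S^\dagger).
\]
Take $H=\lambda^{-1}V+\lambda^{-2}H'$ and $\Gamma=\lambda^2$. In rescaled time the generator is $\cL_\lambda$, with $\cA=\cR$, $\cB=\cH[V]$ and $\cC=\cH[H']$.

We have $\cR(\beta^{\dagger i}\beta^j)=-\frac{i+j}2\beta^{\dagger i}\beta^j$. For a qubit observable $X$, put $\Phi_1X=2\cB X$. Normal ordering gives
\[
\cB\Phi_1X=\cD[J_S]X+\Phi_2X ,
\]
where $\Phi_2X$ is a combination of $\beta^2$, $\beta^\dagger\beta$ and $\beta^{\dagger2}$ with qubit coefficients. So~\eqref{corr} holds for $\cL'$, with $\Pi$ the inclusion.

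These maps are unbounded, so we apply the proof of Lemma~\ref{elim} to expectations. The operators $(\Phi-\Pi)X$ and $(\cL_\lambda\Phi-\Phi\cL')X$ are polynomials of degree at most three in $a,a^\dagger$. Their coefficients have norm at most $\poly\cdot\|X\|/\lambda$. Their expectations are therefore at most $\poly\cdot\|X\|(1+\langle n^2\rangle)/\lambda$, where $n$ is again the total excitation number.

To bound $\langle n^2\rangle$, note that $[H,n]=0$, that $\cR n_0=\sinh^2\alpha-n_0$, and that $n-M\le n_0\le n$. Hence
\[
(\cH[H]+\cR)\,n^2=2(\sinh^2\alpha-n_0)\,n+[\beta,n_0]^\dagger[\beta,n_0]\le-n^2+C(M+1)^2 ,
\]
where $C$ depends only on $\alpha$. Likewise $(\cH[H]+\cR)(n+1)^j\le C_j(n+1)^j$ for every $j$. These are the standard moment conditions under which the evolution is trace preserving, keeps all moments finite, and allows polynomial expectations to be differentiated~\cite{CF,GMR}. We first take initial states of bounded photon number. In the original time variable,
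\[
\langle n^2\rangle_t\le e^{-t}\langle n^2\rangle_0+C(M+1)^2 .
\]
Under the hypothesis in (i), this is at most $\poly$ for all $t\ge t_0$, uniformly in $\lambda$.

Duhamel's formula now shows that, from time $t_0$ on, the qubit marginal follows $\cL'$. After a rescaled time $t$, the error is at most $\poly\cdot(1+t)/\lambda$. Truncating the photon number and using trace-norm contractivity extends the estimate to all the initial states allowed in (i). Taking $\lambda$ large, but bounded by $\poly$, completes the proof.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{states}}}
\begin{proof}
\emph{Necessity.} Suppose that $\tau=\gamma_p$. For $0<p<1$, consider the network state proportional to $(p/(1-p))^n$. For $p=0$ or $1$, take its limit. This state commutes with $H$, and it is a product state with the factor $\tau$ on site $0$. It is therefore stationary in every network. Its target marginal is the product state in the theorem, so no other state can be generated.

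For any reservoir, the generator of~\eqref{ME} commutes with the phase rotations that leave $\cR$ invariant. A symmetric initial state thus has a symmetric target marginal at all times. The symmetric states form a closed set, so only they can be generated.

\emph{Sufficiency.} Let the reservoir be active and let $\rho$ be symmetric. Write $\rho=\sum_i\pi_i\ket{\psi_i}\bra{\psi_i}$, where the excitation numbers occurring in each $\psi_i$ lie in one coset of $k\mathbb Z$. As $v$ runs over the computational basis, the jump operators $\sqrt{\pi_i}\ket{\psi_i}\bra v$ define an $N$-admissible generator $\cL$. For every state $\rho'$,
\[
e^{t\cL_*}\rho'=\rho+e^{-t}(\rho'-\rho).
\]

Given $\epsilon\in(0,1)$, apply Theorem~\ref{dyn} with error $\epsilon/2$ and $T=\ln(4/\epsilon)$. Then $\|\rho_{\rm tg}(t_0+\Gamma T)-\rho\|_1\le\epsilon$. For type (F), this holds for all initial states and all $t_0\ge0$. For type (O), it holds for all large $t_0$ whenever $\langle n_0^2\rangle$ is initially finite. Such states are dense and the evolution is contractive in trace norm, so the bound on the limit superior holds for every initial state.
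\end{proof}

\end{document}
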